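# One Sinkhorn Flow or Many: A Sharp Threshold for the Continuous-Time Limit of the Sinkhorn Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sinkhorn algorithm is mirror descent with step-size 1, and Karimi, Hsieh and Krause obtained the *Sinkhorn flow* by formally sending this step-size to zero. We ask whether the limit exists. For every measurable cost, we show that the iterates have subsequential limits, all of which solve the flow equation, as soon as the initial objective is finite. If some Rényi divergence of order above one is initially finite, the flow is unique, and the iterates approximate it to first order with constants that involve neither the cost nor the dimension. For the quadratic cost, this covers every sub-Gaussian source and every target. Just beyond this threshold, the limit can fail to exist. We construct marginals on the real line that integrate $e^{|x|^\kappa}$ for all $\kappa<2$, for which the iterates oscillate as the step-size vanishes and a continuum of Sinkhorn flows starts from the same coupling.

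## 1 Introduction

Entropy-regularized optimal transport (OT) and its dynamic counterpart, the *Schrödinger bridge* (SB), are widely used to transform one probability distribution into another (Cuturi, 2013; Léonard, 2014; De Bortoli et al., 2021). In sampling and generative modeling, the marginals typically have unbounded support, and the cost is unbounded as well.

The standard solver is the *Sinkhorn* algorithm, which can be read as mirror descent with step-size 1 (Léger, 2021; Aubin-Frankowski et al., 2022). Karimi et al. (2023) allowed a general step-size $\gamma$, differentiated one step at $\gamma=0$, and called the resulting evolution the *Sinkhorn flow*. Its entropy dissipation was studied by Srinivasan and Slotine (2025), and damped updates of the same form appear in several recent algorithms (Srinivasan and Jiang, 2025; Lee et al., 2026; Koshizuka et al., 2026).

Differentiating one step identifies a vector field. It does not show that $1/\gamma$ steps of size $\gamma$ approach a limit, and the analyses of the flow cited above take a solution as given. The closest well-posedness results we know concern related equations with smooth or bounded data. Modin (2023) notes that Picard iteration gives local solutions of a two-potential variant, and Kerimkulov et al. (2023) treat a mirror flow of Markov policies with bounded log-densities. For the Sinkhorn flow, the relevant log-density is already unbounded for Gaussian marginals. We therefore ask:

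> *Do the $\gamma$-Sinkhorn iterates have a limit as $\gamma\to0$?*

The answer depends on the tails of the initial marginal error. Our contributions are as follows.

- **Existence.** If the initial objective is finite, the interpolated iterates are precompact in total variation, and every limit is a global Sinkhorn flow (Theorem 3.1). The cost need only be measurable.

- **Uniqueness and first-order accuracy.** If the initial log-density ratio has an exponential moment, the flow is unique and stable, and the discretization error is $O(\gamma)$ with explicit constants (Theorem 3.2).

- **Sharpness.** Stretched-exponential moments of every order below one do not suffice, even for the quadratic cost on $\mathbb R$. In our example, the mass of one atom after $1/\gamma$ steps is at least $0.9$ along one sequence $\gamma\to0$ and at most $0.1$ along another (Theorem 3.3).

- **Schrödinger bridges.** We deduce first-order convergence of the drifts of damped iterative proportional fitting, which justifies the formal flow of SDEs of Karimi et al. (2023) (Corollary 2).

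The regularization $\varepsilon$ is fixed throughout. The limits of Sinkhorn as $\varepsilon\to0$ (Berman, 2020; Deb et al., 2023; Wang, 2026) and the Wasserstein gradient flow of the Sinkhorn divergence (e.g., Hardion and Lacombe, 2026) have similar names but are different equations.

## 2 Background on $\gamma$-Sinkhorn

**§ Couplings and potentials.** Let $(\mathcal X,\mu)$ and $(\mathcal Y,\nu)$ be standard Borel probability spaces, let $c:\mathcal X\times\mathcal Y\to\mathbb R$ be measurable, and let $\varepsilon>0$. Let $\mathcal C$ be the set of probability measures $\pi=p\,(\mu\otimes\nu)$ with first marginal $\mu$. We identify $\pi$ with $p$ and write $\|\cdot\|$ for the norm of $L^1(\mu\otimes\nu)$.

A measurable $g:\mathcal Y\to\mathbb R$ is a *potential* if the denominator in

$$
p(x,y)=\frac{e^{g(y)-c(x,y)/\varepsilon}}{\int e^{g(y')-c(x,y')/\varepsilon}\,\nu(dy')}
$$

is finite for $\mu$-a.e. $x$. We denote this element of $\mathcal C$ by $\mathrm{Cpl}[g]$.

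For $\pi\in\mathcal C$ with second marginal $\rho$, set

$$
r=\frac{d\rho}{d\nu},\qquad h=\log r,\qquad m(x)=\mathbb E_\pi[h\mid x],\qquad F(\pi)=H(\rho\,\|\,\nu)=\int h\,d\rho .
$$

The Markov operator $Pu(y)=\mathbb E_\pi\big[\mathbb E_\pi[u\mid x]\mid y\big]$ leaves $\rho$ invariant. Indices and primes on $\pi$ carry over to all these objects.

**§ The iterates.** A *schedule* is a sequence $\gamma_k\in(0,1]$ with infinite sum. Write $t_k=\sum_{j<k}\gamma_j$ and $\bar\gamma=\sup_k\gamma_k$. Entropic mirror descent for the objective $F$ over $\mathcal C$ reads (Karimi et al., 2023, Lemma 2)

$$
g^{k+1}=g^k-\gamma_kh^k,\qquad \pi^k=\mathrm{Cpl}[g^k]. \tag{1}
$$

The choice $\gamma_k\equiv1$ is the Sinkhorn algorithm, and $g^0=0$ is the standard initialization. The *interpolated iterates* are the piecewise affine curve in $\mathcal C$ that equals $\pi^k$ at time $t_k$.

**§ Convex order.** For probability densities with respect to $\nu$, write $r'\preceq r$ if $\int(r'-a)_+d\nu\le\int(r-a)_+d\nu$ for all $a>0$. For positive densities, this implies $\int\phi(r')\,d\nu\le\int\phi(r)\,d\nu$ for every convex $\phi:(0,\infty)\to\mathbb R$. Indeed, up to an affine function, $\phi$ is a mixture of the functions $(\cdot-a)_+$ and $(a-\cdot)_+$.

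## 3 The Continuous-Time Limit of $\gamma$-Sinkhorn

Section 3.1 gives three estimates for a single step. We use them to construct flows in Section 3.2 and to prove uniqueness and error bounds in Section 3.3. Section 3.4 presents the counterexample. The proofs are in Appendices A and B.

### 3.1 Estimates for Arbitrary Step-sizes

**Lemma 1.** *Let $g$ be a potential, $\pi=\mathrm{Cpl}[g]$, and $\gamma\in(0,1]$. Then $g-\gamma h$ is a potential, and $\pi^+=\mathrm{Cpl}[g-\gamma h]$ satisfies*

$$
\text{(a)}\quad r^+\preceq r,\qquad\qquad \text{(b)}\quad \int e^{(h-h^+)/\gamma}\,d\nu\le1 .
$$

*If $g'$ is another potential, $u=g'-g$ and $u^+=(g'-\gamma h')-(g-\gamma h)$, then*

$$
\text{(c)}\quad \int e^{\lambda|u^+|}\,d\rho\le\int e^{\lambda|u|}\,d\rho\qquad\text{for all }\lambda\ge1 .
$$

For $\gamma=1$, part (a) is the data-processing inequality. Part (b) limits the speed at which the marginal can lose mass, whatever the cost. Part (c) refines the classical nonexpansiveness of Sinkhorn in the supremum norm, which is the case $\lambda\to\infty$.

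### 3.2 Existence of Sinkhorn Flows

The equation of Karimi et al. (2023, Definition 2) is $\partial_t\log p_t=m_t-h_t$. We read it as a differential equation in $L^1$ with vector field

$$
V(p)(x,y)=p(x,y)\,\big(m(x)-h(y)\big),
$$

where $V(p)=0$ on $\{p=0\}$. Since $\int|h|\,d\rho\le F(\pi)+1$, this field is integrable whenever $F(\pi)$ is finite.

**Definition 1.** A *Sinkhorn flow* from $\pi^0=\mathrm{Cpl}[g^0]$ is a curve $(\pi_t)_{t\ge0}$ in $\mathcal C$ such that $t\mapsto F(\pi_t)$ is locally integrable and, as a Bochner integral in $L^1(\mu\otimes\nu)$,

$$
p_t=p^0+\int_0^tV(p_s)\,ds . \tag{2}
$$

Every such curve has the expected properties. Part (c) below is the rate of Karimi et al. (2023, Theorem 3.2), which we verify for this class of solutions.

**Proposition 1.** *Every Sinkhorn flow satisfies the following.*

*(a) For $\nu$-a.e. $y$, the map $t\mapsto h_t(y)$ is locally absolutely continuous, with $\dot h_t=P_th_t-h_t$. Moreover, $\pi_t=\mathrm{Cpl}[g_t]$ with $g_t=g^0-\int_0^th_s\,ds$.*

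*(b) $r_t\preceq r_s$ whenever $s\le t$.*

*(c) $F(\pi_t)\le H(\bar\pi\,\|\,\pi^0)/t$ for every coupling $\bar\pi$ of $\mu$ and $\nu$.*

Peano's existence theorem fails in infinite dimensions, so continuity of $V$ is not enough to produce a solution. We obtain the missing compactness from the product form of the iterates.

**Theorem 3.1.** *Suppose that $F(\pi^0)<\infty$. Every sequence of schedules with $\bar\gamma\to0$ has a subsequence along which the interpolated iterates converge in $\|\cdot\|$, locally uniformly in time, to a Sinkhorn flow from $\pi^0$. In particular, a Sinkhorn flow exists for all time.*

The proof uses compactness of potentials in probability, in the spirit of Nutz and Wiesel (2023). Lemma 1(b) supplies the bounds that make this possible without continuity or integrability of the cost.

### 3.3 Uniqueness and First-Order Accuracy

For $\alpha>0$, define

$$
M_\alpha(\pi)=1+\int\big(e^{\alpha h}+e^{-\alpha h}\big)\,d\rho\ \ge3 .
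$$

If $\alpha\le1$, then $\int e^{-\alpha h}d\rho\le1$ automatically. In that range, $M_\alpha(\pi)$ is finite exactly when the Rényi divergence of order $1+\alpha$ of $\rho$ from $\nu$ is finite.

**Theorem 3.2.** *Suppose that $M_\alpha(\pi^0)\le M<\infty$ for some $\alpha>0$.*

*(i) There is exactly one Sinkhorn flow $(\pi_t)$ from $\pi^0$. Let $(\pi'_t)$ be the flow from another initial coupling with $M_\alpha(\pi'_0)\le M$, possibly built from another cost. Then, with $\Lambda=e^{1+\alpha}M$,*

$$
\|\pi_t-\pi'_t\|\le\Lambda\left(\frac{\|\pi_0-\pi'_0\|}{\Lambda}\right)^{\exp(-3t/\alpha)} .
$$

*(ii) For a schedule with $\bar\gamma\le\alpha/16$, put $\Delta_k=\bar\gamma\,e^{16t_k/\alpha}\log M$. Then*

$$
\|\pi^k-\pi_{t_k}\|\le2\Delta_k\qquad\text{for all }k .
$$

*Whenever $\Delta_k\le1$, we also have*

$$
\int\exp\!\left(\frac{|g^k-g_{t_k}|}{\Delta_k}\right)d\rho_{t_k}\le e
\qquad\text{and}\qquad H(\pi_{t_k}\,\|\,\pi^k)\le2\Delta_k^2 .
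$$

The cost, $\varepsilon$ and the underlying spaces enter only through $\alpha$ and $M$. Part (i) follows the strategy of Yudovich (1963) for the planar Euler equations: a quantity controlled along the evolution makes the vector field log-Lipschitz. That argument alone would give a discretization error whose exponent decays in time. Part (ii) avoids this loss by using Lemma 1(c) with a slowly decreasing $\lambda$.

*Remark.* First order is optimal. For $c=0$, we have $r^k\propto(r^0)^{(1-\gamma)^k}$ and $r_t\propto(r^0)^{e^{-t}}$, which is the tempering path of Chopin et al. (2024). At a fixed time $t>0$, the two exponents differ by order $\gamma$. If $h^0$ is bounded, the choice $\alpha=16T$ removes the exponential factor and gives an error $O\big(\bar\gamma(1+T\|h^0\|_\infty)\big)$ on $[0,T]$.

**Corollary 1.** *Let $c(x,y)=\frac12|x-y|^2$ on $\mathbb R^d$ and $g^0=0$. If $\int e^{\beta|x|^2}d\mu<\infty$ for some $\beta>0$, then Theorem 3.2 applies with $\alpha=\min\{1,\beta\varepsilon\}$, for every probability measure $\nu$.*

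### 3.4 Failure of the Limit

We now show that the exponents in Theorem 3.2 and Corollary 1 cannot be lowered.

**Theorem 3.3.** *Let $c(x,y)=\frac12|x-y|^2$ on $\mathbb R$, $\varepsilon>0$, and $g^0=0$. There are probability measures $\mu,\nu$ on $\mathbb R$ with the following properties.*

*(i) $\int e^{|x|^\kappa}d(\mu+\nu)<\infty$ for all $\kappa\in(0,2)$, and $\int e^{|h^0|^\theta}d\rho^0<\infty$ for all $\theta\in(0,1)$.*

*(ii) For all large $N$, the marginal after $1/\gamma$ steps of constant size $\gamma$ satisfies*

$$
\rho^{1/\gamma}(\{0\})\ge0.9\quad\text{if }\gamma=100^{-N},\qquad\quad
\rho^{1/\gamma}(\{0\})\le0.1\quad\text{if }\gamma=2\cdot100^{-N}.
$$

*(iii) For every $a\in[0.1,0.9]$, there is a Sinkhorn flow from $\pi^0$ with $\rho_1(\{0\})=a$.*

The transport problem in this example is well behaved. We have $H(\mu\otimes\nu\,\|\,\pi^0)\le\varepsilon^{-1}\int c\,d(\mu\otimes\nu)<\infty$, so by Proposition 1(c), all these flows drive the objective to zero at rate $1/t$.

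**§ The mechanism.** The marginals are carried by an infinite row of cells running off to $+\infty$. Cell $n$ acts at a time of order $100^{-n}$. It passes mass to cell $n-1$ if it has received mass from cell $n+1$, and withholds it otherwise. In continuous time no cell acts first, so the equation allows both that every cell passes mass and that none does.

A discretization does have a first cell, namely the one whose time scale is the step-size. We arrange that this cell passes mass when $\gamma=100^{-N}$ and withholds it when $\gamma=2\cdot100^{-N}$. Cascades that accumulate at time zero are a known source of non-uniqueness for transport equations (Depauw, 2003). Here the cascade must be generated by two fixed marginals, with no time-dependent coefficient to choose.

## 4 Extension to Schrödinger Bridges

Let $\mathsf P^{\rm ref}$ be the law of $X_\tau=X_0+\sigma W_\tau$ on $[0,T]$, with $X_0\sim\mu$ in $\mathbb R^d$. Suppose that the target $\nu$ has a positive Lebesgue density. The endpoint law of $\mathsf P^{\rm ref}$ is then $\mathrm{Cpl}[g^0]$ for the quadratic cost, with $\varepsilon=\sigma^2T$ and $g^0=-\log(d\nu/dy)$.

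For a potential $g$, let $\mathsf P[g]$ be the path measure with endpoint law $\mathrm{Cpl}[g]$ and the bridges of $\mathsf P^{\rm ref}$. It is a Doob transform of $\mathsf P^{\rm ref}$ (see Léonard, 2014), with drift

$$
b[g](\tau,z)=\sigma^2\nabla_z\log\mathbb E_{\mathsf P^{\rm ref}}\big[e^{(g-g^0)(X_T)}\mid X_\tau=z\big].
$$

The damped iterative proportional fitting ($\gamma$-IPF) scheme of Karimi et al. (2023) produces the measures $\mathsf P[g^k]$. Their Section 4.4 formally identifies its limit as the flow of SDEs $t\mapsto\mathsf P[g_t]$. We obtain this limit with a rate; the proof is in Appendix C.

**Corollary 2.** *Suppose that $\int e^{\beta|x|^2}d\mu<\infty$ and $d\nu/dy\ge a_1e^{-a_2|y|^2}$ for some $\beta,a_1,a_2>0$. Then Theorem 3.2 applies for some $\alpha>0$. For schedules as in its part (ii), and whenever $\Delta_k\le1$,*

$$
\mathbb E_{\mathsf P[g_{t_k}]}\int_0^T\big|b[g^k]-b[g_{t_k}]\big|^2(\tau,X_\tau)\,d\tau\le4\sigma^2\Delta_k^2 .
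$$

## 5 Conclusions and future work

A finite initial objective guarantees that a Sinkhorn flow exists. An exponential moment of the initial log-density ratio guarantees that the flow is unique and that $\gamma$-Sinkhorn follows it to first order. With only stretched-exponential moments, both uniqueness and convergence can fail.

Our counterexample is atomic, and we have not determined whether regularity of the marginals can replace the tail condition. It would also be useful to know when the error bound holds uniformly in time.

## References

- P.-C. Aubin-Frankowski, A. Korba, and F. Léger. Mirror descent with relative smoothness in measure spaces, with application to Sinkhorn and EM. *NeurIPS*, 2022.
- R. J. Berman. The Sinkhorn algorithm, parabolic optimal transport and geometric Monge–Ampère equations. *Numer. Math.*, 145, 2020.
- N. Chopin, F. R. Crucinio, and A. Korba. A connection between tempering and entropic mirror descent. *ICML*, 2024.
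- M. Cuturi. Sinkhorn distances: Lightspeed computation of optimal transport. *NeurIPS*, 2013.
- V. De Bortoli, J. Thornton, J. Heng, and A. Doucet. Diffusion Schrödinger bridge with applications to score-based generative modeling. *NeurIPS*, 2021.
- N. Deb, Y.-H. Kim, S. Pal, and G. Schiebinger. Wasserstein mirror gradient flow as the limit of the Sinkhorn algorithm. arXiv:2307.16421, 2023.
- N. Depauw. Non unicité des solutions bornées pour un champ de vecteurs BV en dehors d'un hyperplan. *C. R. Math.*, 337, 2003.
- M. Hardion and T. Lacombe. The Wasserstein gradient flow of the Sinkhorn divergence between Gaussian distributions. arXiv:2602.10726, 2026.
- M. R. Karimi, Y.-P. Hsieh, and A. Krause. Sinkhorn flow: A continuous-time framework for understanding and generalizing the Sinkhorn algorithm. arXiv:2311.16706, 2023.
- B. Kerimkulov, J.-M. Leahy, D. Šiška, Ł. Szpruch, and Y. Zhang. A Fisher–Rao gradient flow for entropy-regularised Markov decision processes in Polish spaces. arXiv:2310.02951, 2023.
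- T. Koshizuka, D. Blessing, M. Zimmer, S. Pokutta, and L. Richter. A trust region approach for learning Schrödinger bridges. arXiv:2611.11649, 2026.
- A. Lee, G. Wang, K. Kawaguchi, and A. Nitanda. A semi-stochastic Sinkhorn algorithm for entropic optimal transport in the imbalanced support-size regime. arXiv:2612.24791, 2026.
- F. Léger. A gradient descent perspective on Sinkhorn. *Appl. Math. Optim.*, 84, 2021.
- C. Léonard. Girsanov theory under a finite entropy condition. *Séminaire de Probabilités XLIV*, 2012.
- C. Léonard. A survey of the Schrödinger problem and some of its connections with optimal transport. *Discrete Contin. Dyn. Syst.*, 34, 2014.
- K. Modin. On the geometry and dynamical formulation of the Sinkhorn algorithm for optimal transport. arXiv:2309.09089, 2023.
- M. Nutz and J. Wiesel. Stability of Schrödinger potentials and convergence of Sinkhorn's algorithm. *Ann. Probab.*, 51, 2023.
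- A. Srinivasan and J.-J. Slotine. Thermodynamic structure of the Sinkhorn flow. arXiv:2510.12639, 2025.
- V. Srinivasan and Q. Jiang. Designing algorithms for entropic optimal transport from an optimisation perspective. arXiv:2507.12246, 2025.
- G. Wang. Effective dynamics of the Sinkhorn algorithm in the regime of low entropy regularization. arXiv:2607.00665, 2026.
- V. I. Yudovich. Non-stationary flow of an ideal incompressible liquid. *USSR Comput. Math. Math. Phys.*, 3, 1963.

## A Proofs of Sections 3.1–3.3

Double integrals are taken with respect to $\mu\otimes\nu$.

### A.1 Results about a Single Step

**Proof of Lemma 1.** (a) Fix $a>0$ and put $\tilde p=p\,(a/r)^\gamma$. Its marginal densities are $Z(x)=\mathbb E_\pi[(a/r)^\gamma\mid x]$ and $\tilde r=a^\gamma r^{1-\gamma}$. Since $\int Z\,d\mu=\int\tilde r\,d\nu\le a^\gamma$, the function $g-\gamma h$ is a potential, and $p^+=\tilde p/Z$. Hence

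$$
\int(r^+-\tilde r)_+d\nu\le\iint(p^+-\tilde p)_+=\int(1-Z)_+d\mu\le\iint(p-\tilde p)_+=\int(r-\tilde r)_+d\nu .
$$

Because $\tilde r$ lies between $r$ and $a$, we have $(r-\tilde r)_++(\tilde r-a)_+=(r-a)_+$. Integrating $(r^+-a)_+\le(r^+-\tilde r)_++(\tilde r-a)_+$ proves (a).

(b) Take $a=1$. Then $Z\le\mathbb E_\pi[1/r\mid x]^\gamma$ by concavity, and convexity of $z\mapsto z^{-\gamma}$ gives

$$
r^+/r=r^{-\gamma}\,\mathbb E_\pi[1/Z\mid y]\ge\big(r\,P(1/r)\big)^{-\gamma}.
$$

Thus $\int e^{(h-h^+)/\gamma}d\nu\le\int P(1/r)\,d\rho=1$.

(c) Since $p'/p=e^{u}/\mathbb E_\pi[e^u\mid x]$, the function $v=u-h'+h$ satisfies

$$
e^{-v}=\mathbb E_\pi\big[\,1/\mathbb E_\pi[e^u\mid x]\ \big|\ y\big].
$$

Jensen's inequality for $z\mapsto1/z$, applied to the inner and to the outer expectation, gives $e^{-v}\le Pe^{-u}$ and $e^v\le Pe^u$. Therefore $e^{\lambda|v|}\le(Pe^{|u|})^\lambda\le Pe^{\lambda|u|}$. Since $u^+=(1-\gamma)u+\gamma v$, the claim follows from convexity and the invariance of $\rho$. ∎

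For $A\ge0$, put $\omega_\pi(A)=\int(|h|-A)_+d\rho$. By Jensen's inequality, $\int(|m|-A)_+d\mu\le\omega_\pi(A)$.

**Lemma A.1.** *If $\pi,\pi'\in\mathcal C$ have finite objective and $A\ge0$, then*

$$
\|V(p)-V(p')\|\le(3A+2)\|p-p'\|+3\omega_\pi(A)+3\omega_{\pi'}(A).
$$

*Proof.* Let $\delta=\|p-p'\|$ and $E=A\delta+\omega_\pi(A)+\omega_{\pi'}(A)$. Write

$$
ph-p'h'=(p-p')_+h-(p'-p)_+h'+(p\wedge p')(h-h').
$$

The first two terms have total norm at most $E$. The last has norm at most $\int(r\wedge r')|\log(r/r')|\,d\nu\le\int|r-r'|\,d\nu\le\delta$. So $\|ph-p'h'\|\le E+\delta$.

The same decomposition gives

$$
\|pm-p'm'\|\le E+\int|m-m'|\,d\mu\le E+\|ph-p'h'\| .
$$

The sum of the two bounds is at most $3E+2\delta$. ∎

### A.2 Proof of Proposition 1

(a) Choose a jointly measurable version of the integrand in (2). By Fubini's theorem, $p_t(x,y)$ and $r_t(y)=\int p_t(x,y)\,\mu(dx)$ are then locally absolutely continuous in $t$, for a.e. $(x,y)$ and a.e. $y$ respectively.

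We have $\int|m_t|\,d\mu\le F(\pi_t)+1$ and $\int(h_t)_+d\nu\le1$. So for a.e. $(x,y)$, the coefficient in

$$
\dot p_t\ge-\big(|m_t|+(h_t)_+\big)\,p_t
$$

is locally integrable in time. Hence $p_t(x,y)>0$ for all $t$. Consequently, for a.e. $y$, we have $r_t(y)>0$ for all $t$, and $h_t(y)$ is locally absolutely continuous. Dividing the equation by $p_t$ gives

$$
\log(p_t/p^0)=\int_0^t\big(m_s(x)-h_s(y)\big)\,ds. \tag{A.1}
$$

Since $\pi_t\in\mathcal C$, this identifies $\pi_t$ as $\mathrm{Cpl}[g_t]$. Integrating (2) in $x$ gives $\dot r_t=r_t(P_th_t-h_t)$.

(b) For a.e. $t$,

$$
\frac d{dt}\int(r_t-a)_+d\nu=\int\mathbf 1_{\{h_t>\log a\}}(m_t-h_t)\,d\pi_t=-\int\mathrm{Cov}_{\pi_t}\big(\mathbf 1_{\{h_t>\log a\}},h_t\mid x\big)\,d\mu .
$$

The covariance of two nondecreasing functions of the same variable is nonnegative.

(c) Assume $H(\bar\pi\|\pi^0)<\infty$. By the bounds in (a), the negative part of (A.1) is $\bar\pi$-integrable. Jensen's inequality and (b) then give

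$$
H(\bar\pi\|\pi^0)\ge\int\log\frac{p_t}{p^0}\,d\bar\pi=\int_0^t\big(F(\pi_s)+H(\nu\|\rho_s)\big)\,ds\ge tF(\pi_t).\qquad∎
$$

### A.3 Proof of Theorem 3.1

The set $\mathcal K=\{\pi\in\mathcal C:r\preceq r^0\}$ is closed and convex, and it contains all iterates by Lemma 1(a). The densities $r$ of its elements are uniformly integrable. Since $z\mapsto z(\log z-A)_+$ is convex and $z(-\log z-A)_+\le e^{-A}$,

$$
\omega(A):=\sup_{\pi\in\mathcal K}\omega_\pi(A)\le\int(h^0-A)_+d\rho^0+e^{-A}\longrightarrow0\qquad(A\to\infty).
$$

By Lemma A.1, $V$ is therefore uniformly continuous on $\mathcal K$.

**Step 1: Consistency.** Let $\pi$ be an iterate and $\gamma\le1/2$. Put $\tilde h=(1-e^{-\gamma h})/\gamma$ and $\tilde m=\mathbb E_\pi[\tilde h\mid x]$. The update is $p^+(1-\gamma\tilde m)=p(1-\gamma\tilde h)$, that is,

$$
(p^+-p)/\gamma=p^+\tilde m-p\tilde h. \tag{A.2}
$$

On $\{h\le2A\}$, Taylor's formula gives $r|h-\tilde h|\le\frac\gamma2h^2\max\{r,\sqrt r\}\le C_A\gamma$. On $\{h>2A\}$, we have $0\le h-\tilde h\le h\le2(h-A)_+$. Hence

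$$
\eta(\gamma):=\sup_{\mathcal K}\int|h-\tilde h|\,d\rho\longrightarrow0\qquad(\gamma\to0).
$$

From (A.2) we obtain $\|p^+-p\|\le2\gamma(\omega(0)+\eta(\gamma))$ and

$$
\Big\|\frac{p^+-p}\gamma-V(p)\Big\|\le2\eta(\gamma)+\|(p^+-p)m\|\le2\eta(\gamma)+A\|p^+-p\|+2\omega(A).
$$

Letting $\gamma\to0$ and then $A\to\infty$ shows that the left side tends to zero, uniformly over all iterates.

**Step 2: Compactness of the potentials.** Fix $T$, and consider all iterates of all schedules with $t_k\le T$. Absorb $g^0$ into the cost, so that $g^0=0$ and $p^k=p^0e^{f^k(x)+g^k(y)}$ for some function $f^k$. Put $q^k=g^k-h^k$ and $W=1+|h^0|$.

Lemma 1(b) and convexity give $\int e^{(h^0-h^k)/t_k}d\nu\le1$ for $k\ge1$. We also have $\int e^{h^k}d\nu=1$ and

$$
|h^k|\le|h^0|+(h^0-h^k)_++(h^k)_+ .
$$

Thus the functions $h^k/W$ are bounded in $L^2(\nu)$. By (1), so are $g^k/W$ and $q^k/W$. In particular, the families $g^k$ and $q^k$ are bounded in $\nu$-probability.

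On $\{f^k>A,\ g^k\ge-A/2\}$ we have $p^k\ge e^{A/2}p^0$. Therefore

$$
\mu(f^k>A)\le e^{-A/2}+\rho^0(g^k<-A/2)\longrightarrow0 \tag{A.3}
$$

as $A\to\infty$, uniformly over the family.

Take any sequence $(f_j,g_j,q_j)$ from the family. Along a subsequence, $e^{f_j}\mathbf 1_{\{f_j\le A\}}$ converges weak-$*$ in $L^\infty(\mu)$ for every integer $A$. Since $p^0(\cdot,y)\in L^1(\mu)$ for a.e. $y$, the functions

$$
I_{j,A}(y)=\int p^0(x,y)\,e^{f_j(x)}\mathbf 1_{\{f_j(x)\le A\}}\,\mu(dx)
$$

converge a.e. as $j\to\infty$. Without the indicator, this integral equals $e^{-q_j(y)}$. So $e^{-q_j}\ge I_{j,A}$ and

$$
\int e^{g_j}\big(e^{-q_j}-I_{j,A}\big)\,d\nu=\mu(f_j>A).
$$

By (A.3) and the boundedness of $g_j$ in probability, $e^{-q_j}-I_{j,A}\to0$ in probability as $A\to\infty$, uniformly in $j$. Hence $e^{-q_j}$ is Cauchy in probability. So is $q_j$, since it is bounded in probability. With the $L^2$ bound, $q_j/W$ converges in $L^1(\nu)$.

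The family $\{q^k/W\}$ is thus precompact in $L^1(\nu)$. Since $g^{k+1}=(1-\gamma_k)g^k+\gamma_kq^k$, every $g^k/W$ lies in the convex hull of this family and $0$. That hull is precompact by Mazur's theorem. So the potentials $g^k$ are precompact in probability.

**Step 3: Compactness of the couplings.** For two potentials and $\zeta>0$, let $G=\{|g-g'|\le\zeta\}$. After conditioning on $G$, the laws $\pi(\cdot\mid x)$ and $\pi'(\cdot\mid x)$ have a density ratio in $[e^{-2\zeta},e^{2\zeta}]$. Conditioning moves a law by twice the mass of $G^c$ in $L^1$. Hence

$$
\|p-p'\|\le e^{2\zeta}-1+2\rho(G^c)+2\rho'(G^c),
$$

which is also true if $\nu(G)=0$. By uniform integrability, $\rho(G^c)$ and $\rho'(G^c)$ are small when $\nu(G^c)$ is small. Step 2 therefore shows that the iterates with $t_k\le T$ are precompact in $\|\cdot\|$.

**Step 4: Passage to the limit.** For small $\bar\gamma$, the interpolated iterates are equi-Lipschitz by Step 1. On bounded intervals, they stay in a compact subset of $\mathcal K$ by Step 3. The Arzelà–Ascoli theorem gives a locally uniform subsequential limit in $\mathcal K$. Step 1 and the uniform continuity of $V$ yield (2), and $F\le\omega(0)$ on $\mathcal K$. ∎

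### A.4 Proof of Theorem 3.2

The hypothesis implies $F(\pi^0)<\infty$, so a flow exists. Along any flow,

$$
\int e^{\alpha|h_t|}d\rho_t\le\int\big(r_t^{1+\alpha}+r_t^{1-\alpha}\big)\,d\nu\le M. \tag{A.4}
$$

Here we use Proposition 1(b) for the first term, and for the second if $\alpha\ge1$. If $\alpha<1$, the second term integrates to at most $1$.

(i) Since $z_+\le e^{\alpha z}/(e\alpha)$, the bound (A.4) gives $\omega_{\pi_t}(A)\le Me^{-\alpha A}/(e\alpha)$, and likewise for $\pi'_t$. Let $\delta_t=\|\pi_t-\pi'_t\|\le2$. Where $\delta_t>0$, Lemma A.1 with $A=\alpha^{-1}\log(M/\delta_t)$ gives, for a.e. $t$,

$$
\dot\delta_t\le\frac{3\delta_t}\alpha\log\frac M{\delta_t}+2\delta_t+\frac{6\delta_t}{e\alpha}\le\frac{3\delta_t}{\alpha}\log\frac\Lambda{\delta_t}.
$$

So $e^{3t/\alpha}\log(\Lambda/\delta_t)$ is nondecreasing on every interval where $\delta_t>0$. In particular, $\delta_t$ cannot leave zero. This proves uniqueness and the stability bound.

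(ii) Put $\theta_k=8\gamma_k/\alpha\le1/2$ and $J_k(y)=\int_{t_k}^{t_{k+1}}|\dot h_s(y)|\,ds$. For $s\in[t_k,t_{k+1}]$,

$$
e^{-J_k}r_{t_k}\le r_s\le e^{J_k}r_{t_k}. \tag{A.5}
$$

By Proposition 1(a), $e^{\alpha|\dot h_s|/2}\le\frac12\big(e^{\alpha|h_s|}+P_se^{\alpha|h_s|}\big)$, and the right side has $\rho_s$-integral at most $M$. Note that $2/\theta_k\le\alpha/(2\gamma_k)-1$. Jensen's inequality in time and (A.5) therefore give

$$
\int e^{2J_k/\theta_k}d\rho_{t_k}\le\int e^{\alpha J_k/(2\gamma_k)}e^{-J_k}d\rho_{t_k}\le\frac1{\gamma_k}\int_{t_k}^{t_{k+1}}\!\!\int e^{\alpha|\dot h_s|/2}\,d\rho_s\,ds\le M. \tag{A.6}
$$

Let $u_k=g^k-g_{t_k}$ and $u_k^+=g^{k+1}-(g_{t_k}-\gamma_kh_{t_k})$. Then

$$
|u_{k+1}-u_k^+|=\Big|\int_{t_k}^{t_{k+1}}(h_s-h_{t_k})\,ds\Big|\le\gamma_kJ_k .
$$

Set $\lambda_0=1/\bar\gamma$, $\lambda_{k+1}=(1-\theta_k)\lambda_k$, and $I_k=\int e^{\lambda_k|u_k|}d\rho_{t_k}$. Then $I_0=1$ and $\lambda_{k+1}\gamma_k\le1$. If $\lambda_k\ge1$, we get

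$$
I_{k+1}\le\int e^{(1-\theta_k)\lambda_k|u_k^+|}\,e^{2J_k}\,d\rho_{t_k}\le I_k^{1-\theta_k}M^{\theta_k}.
$$

The first inequality uses (A.5). The second uses Hölder's inequality, Lemma 1(c) and (A.6).

Since $1-\theta\ge e^{-2\theta}$ on $[0,1/2]$, we have $\lambda_k\ge(\log M)/\Delta_k$. Suppose that $\Delta_k\le1$. Then $\lambda_j\ge1$ for all $j\le k$, so $I_k\le M$ by induction. Jensen's inequality for the power $1/\log M\le1$ gives $\int e^{|u_k|/\Delta_k}d\rho_{t_k}\le e$.

Finally, using $\log z\le z-1$ and then comparing power series,

$$
\begin{aligned}
H(\pi_{t_k}\|\pi^k)&=\int\log\mathbb E_{\pi_{t_k}}[e^{u_k}\mid x]\,d\mu-\int u_k\,d\rho_{t_k}\\
&\le\int(e^{u_k}-1-u_k)\,d\rho_{t_k}\le\Delta_k^2\int\big(e^{|u_k|/\Delta_k}-1\big)\,d\rho_{t_k}\le2\Delta_k^2 .
\end{aligned}
$$

Pinsker's inequality gives $\|\pi^k-\pi_{t_k}\|\le2\Delta_k$. This last bound is trivial if $\Delta_k>1$. ∎

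**Proof of Corollary 1.** Choose $R$ with $\nu(|y|\le R)\ge1/2$. Then $p^0(x,y)\le2e^{(|x|^2+R^2)/\varepsilon}$. By Jensen's inequality,

$$
\int(r^0)^{1+\alpha}d\nu\le\int(p^0)^\alpha\,d\pi^0\le2^\alpha\int e^{\alpha(|x|^2+R^2)/\varepsilon}\,d\mu<\infty .\qquad∎
$$

## B Proof of Theorem 3.3

After a dilation of the line, we may assume that $c/\varepsilon=(x-y)^2$. In B.1–B.3, the step-size $\gamma$ is constant and $1/\gamma$ is an integer. A *grid time* is a multiple of $\gamma$ in $[0,1]$. There, $t$ always denotes a grid time, and $g_t,\pi_t,\rho_t,h_t$ refer to iterate number $t/\gamma$.

Let $y$ be an atom of $\nu$. Lemma 1(b) gives $\rho_{t+\gamma}(y)\ge\rho_t(y)\,\nu(y)^\gamma$. Hence, for grid times $t\le t'$,

$$
\rho_{t'}(y)\ge\rho_t(y)\,\nu(y). \tag{B.1}
$$

It follows that $\log\nu(y)\le-h_{t'}(y)\le-\log\rho_t(y)$. Summing over steps gives

$$
(t'-t)\log\nu(y)\ \le\ g_{t'}(y)-g_t(y)\ \le\ -(t'-t)\log\rho_t(y). \tag{B.2}
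$$

### B.1 The Marginals

**§ Scales.** Define

$$
s_n=100^{-n},\quad A_n=100^{4n(n-1)},\quad B_n=\frac{A_n}{s_n^4},\quad K_n=\frac{B_n}{s_n^4}=A_{n+1},\quad L_n=A_{n-1},\quad R_n=\sqrt{K_n}.
$$

Writing $\ll$ when the ratio tends to zero, we have

$$
1\ll L_n\ll B_{n-1}\ll s_n^2A_n,\qquad L_{n+1}=A_n\ll s_n^2B_n,\qquad B_n\ll s_n^3K_n. \tag{B.3}
$$

We take $n\ge n_0$, where $n_0$ is a sufficiently large absolute constant, and use (B.3) without further mention. All constants in $O(\cdot)$ are absolute. When $n$ is fixed, we drop it from $s_n,A_n,B_n,K_n,L_n$.

**§ Points.** The *sites* are the origin $w_{n_0-1}=0$ and the points

$$
u_n=w_{n-1}+2R_n,\qquad v_n=u_n+2R_n,\qquad w_n=v_n+2R_n .
$$

Between them we place three more points, whose exact positions are fixed below:

$$
w_{n-1}<x_n<u_n<x_n'<v_n<x_n''<w_n .
$$

*Cell $n$* consists of the six points from $x_n$ to $w_n$. The origin forms cell $n_0-1$.

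**§ Masses.** We call the atoms of $\mu$ *sources* and the atoms of $\nu$ *targets*. Set

$$
\mu(x_n)=\mu(x_n')=e^{-L_n},\qquad\mu(u_n)=e^{-A_n},\qquad\mu(x_n'')=e^{-B_n},\qquad\mu(0)=0.01,
$$

and add all remaining mass to $x_{n_0}$, so that $\mu(x_{n_0})\ge0.98$. Set

$$
\nu(u_n)=\nu(w_n)=e^{-L_n},\qquad\nu(v_n)=e^{-B_n}.
$$

We also put a target, called a *timer*, at each $x\in\{x_n,x_n'\}$, with

$$
\log\nu(x)=-\frac{K_n}{1+\tau(x)-s_n^3},\qquad\text{where }\tau(x_n)=2s_n\text{ and }\tau(x_n')=s_n .
$$

All remaining mass of $\nu$ goes to the origin, so that $\nu(0)\ge0.99$.

**§ Positions.** For a source $x$ strictly between consecutive sites $y<y'$, define the log-odds

$$
z_t(x)=\log\frac{\pi_t(y'\mid x)}{\pi_t(y\mid x)}=z_0(x)+g_t(y')-g_t(y).
$$

If $x$ lies in cell $n$ and is displaced by $\delta$ from the midpoint of $y$ and $y'$, then $z_0(x)=\log(\nu(y')/\nu(y))+4R_n\delta$. We choose the displacements so that

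$$
z_0(x_n)=-A_n\big(s_n+s_n^2/20\big),\qquad z_0(x_n')=-s_n^2B_n/5,\qquad z_0(x_n'')=0 .
$$

Then $|\delta|\le B_n/R_n$, so the squared distance from $x$ to each of $y,y'$ is $K_n+O(B_n)$. Moreover, every target in cell $n$ is at distance at least $R_n/2$ from every other target.

The *neighbors* of such a source are $y$, $y'$, and the timer at $x$ if there is one. The only neighbor of a source located at a site is that site.

### B.2 Localization and Timers

Put $\ell_t(y)=\log\nu(y)+g_t(y)$. Then $\pi_t(y\mid x)$ is proportional to the exponential of the *log-weight* $\ell_t(y)-(x-y)^2$.

**Lemma B.1.** *Let $y$ be a target in cell $n\ge n_0-1$, and let $t$ be a grid time.*

*(a) $\rho_0(y)\ge e^{-B_n}/4$. If $y=u_n$, then $\rho_0(y)\ge e^{-A_n}/4$.*

*(b) $\ell_t(y)\le2B_n$. If $y$ is a site, then also $\ell_t(y)\ge-2B_n$.*

*(c) If $y$ is not a neighbor of the source $x$, then $\pi_t(y\mid x)\le e^{-3B_n}$. In particular, each source sends at most $0.01$ of its mass to non-neighbors.*

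*Proof.* We first show that (b), for all targets at a given time, implies (c) at that time. There is a neighboring site $y'$ of $x$ between $x$ and $y$, possibly equal to $x$. Thus $(x-y)^2\ge(x-y')^2+(y-y')^2$. If $j\ge n$ is the larger of the cell indices of $y$ and $y'$, then

$$
\pi_t(y\mid x)\le\frac{\pi_t(y\mid x)}{\pi_t(y'\mid x)}\le e^{4B_j-K_j/4}\le e^{-3B_n}.
$$

Each cell has at most five targets, so these bounds sum to less than $0.01$.

At time $0$, (b) holds by construction, and hence so does (c). A source at a site therefore sends at least $0.99$ of its mass to that site, and $x_n''$ sends at least $0.49$ to each of $v_n$ and $w_n$. A source with a timer sends at least $0.33$ to the timer, whose log-weight is at least $-K+sK/2$, against $-K+O(B)$ for the two sites. This proves (a).

Now (a) and (B.2) give (b) at all grid times, and (c) follows. ∎

By (a) and (B.2), we also have

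$$
g_t(u_n)\le t(A_n+2),\qquad g_t(w_n)\le t(B_n+2). \tag{B.4}
$$

**Lemma B.2.** *Let $x\in\{x_n,x_n'\}$ and $\tau=\tau(x)$.*

*(a) For $t\le\tau-2s^3$, the source $x$ sends a fraction at most $e^{-3B}$ of its mass to each neighboring site.*

*(b) Suppose that $\tau$ is a grid time and that $z_t(x)\le-5$ for all $t\le\tau$. Then at some $t\le\tau$, the source $x$ sends at least $0.95$ of its mass to the site on its left.*

*Proof.* By Lemma B.1(b), both neighboring sites have log-weight $-K+O(B)$ at all grid times. The timer has log-weight $\ell_t(x)$.

(a) By (B.2), $\ell_t(x)\ge(1+t)\log\nu(x)\ge-K+s^3K/2$, and $s^3K\gg B$.

(b) Suppose that the timer receives more than $0.01$ of the mass of $x$ at every $t\le\tau$. Then $-h_t(x)\le\log\nu(x)+L+5$ at these times, so

$$
\ell_\tau(x)\le(1+\tau)\log\nu(x)+L+5\le-K-s^3K/2+L+5 .
$$

Its share at time $\tau$ is then below $0.01$, a contradiction. Hence its share is at most $0.01$ at some $t\le\tau$. At that time, the right site receives at most $e^{-5}$ and the non-neighbors at most $0.01$. ∎

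### B.3 Propagation from Cell to Cell

We use four terms.

- The site $w_n$ is *fed* if $\pi_t(w_n\mid x_{n+1})\ge0.95$ at some $t\le2s_{n+1}$.
- The site $w_n$ is *starved* if $\pi_t(w_n\mid x_{n+1})\le e^{-3B_n}$ at all grid times.
- Cell $n$ is *early* if $\pi_t(u_n\mid x_n')\ge0.95$ at some $t\le s_n$.
- Cell $n$ is *late* if $\pi_t(u_n\mid x_n')\le e^{-A_n}$ at all $t<s_n+s_n^2/10$.

The next lemma converts the state of $w_n$ into a small difference in timing. Lemma B.4 then amplifies this difference.

**Lemma B.3.** *Suppose that $s_n$ is a grid time.*

*(a) If $\gamma=s_n$, or if $w_n$ is fed, then cell $n$ is early.*

*(b) If $\gamma\le s_n/50$ and $w_n$ is starved, then cell $n$ is late.*

*Proof.* Let $d_t=z_t(x_n'')=g_t(w_n)-g_t(v_n)$. We have $\mu(x_n'')=\nu(v_n)$ and $\pi_t(v_n\mid x_n'')\ge0.99/(1+e^{d_t})$. Therefore $-h_t(v_n)\le(d_t)_++1$.

Suppose that $G\ge0$ and that $g_t(w_n)\le G$ for all $t<s$. At these times,

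$$
g_{t+\gamma}(v_n)\le g_t(v_n)+\gamma\big(G-g_t(v_n)\big)_++\gamma\le\big(g_t(v_n)\big)_++\gamma(G+1).
$$

Consequently,

$$
g_t(v_n)\le s(G+1)\qquad\text{for all }t\le s. \tag{B.5}
$$

(a) If $\gamma=s$, the only grid time before $s$ is $0$, and we may take $G=0$. If $w_n$ is fed, then $\rho_{t^*}(w_n)\ge0.95\,e^{-A}$ at some grid time $t^*\le s/50$. Using (B.4) up to $t^*$ and (B.2) afterwards, we may take $G=sB/50+O(A)$.

In either case, (B.5) and $g_t(u_n)\ge-L$ give

$$
z_t(x_n')\le-s^2B/5+s^2B/50+O(A)\le-5\qquad(t\le s).
$$

Lemma B.2(b) shows that cell $n$ is early.

(b) By (B.4), we may take $G=s(B+2)$, so $g_t(v_n)\le s^2B+O(1)$ for $t\le s$. Since $w_n$ is starved, $\rho_t(w_n)\le e^{-B}+2e^{-3B}$ at all grid times. Hence $g_t(w_n)\ge tB-O(L)$.

For $t\le s-2s^3$, Lemmas B.1(c) and B.2(a) give $\rho_t(v_n)\le e^{-B-d_t}+2e^{-3B}$. By (B.1), $\rho_t(v_n)\ge e^{-2B}/4$, so the last term is at most half of $\rho_t(v_n)$. It follows that

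$$
-h_t(v_n)\ge d_t-1\ge tB-s^2B-O(L).
$$

Let $T\le s$ be the first grid time exceeding $s-2s^3$. Summing over $t<T$ and using $\gamma\le s/50$, we get

$$
g_T(v_n)\ge\tfrac12T(T-\gamma)B-s^3B-O(L)\ge0.45\,s^2B .
$$

For $T\le t<s+s^2/10$, the lower bound in (B.2) gives $g_t(v_n)\ge g_T(v_n)-(t-T)B\ge0.3\,s^2B$. With (B.4), this yields

$$
z_t(x_n')\ge s^2B/10-A-2\ge A,
$$

so $\pi_t(u_n\mid x_n')\le e^{-A}$. For $t<T$, the same bound follows from Lemma B.2(a). ∎

**Lemma B.4.** *(a) If $s_n$ is a grid time and cell $n$ is early, then $w_{n-1}$ is fed.*

*(b) If cell $n$ is late, then $w_{n-1}$ is starved.*

*Proof.* (a) We have $\rho_{t^*}(u_n)\ge0.95\,e^{-L}$ at some grid time $t^*\le s$. Using (B.4) up to $t^*$ and (B.2) afterwards gives $g_t(u_n)\le sA+O(L)$ at all grid times. Also $g_t(w_{n-1})\ge-L$. Thus

$$
z_t(x_n)\le-s^2A/20+O(L)\le-5,
$$

and Lemma B.2(b) applies with $\tau=2s$.

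(b) Let $T$ be the first grid time with $T\ge s+s^2/10$. For $t<T$, Lemma B.2(a) applies to $x_n$ and gives the required bound on $\pi_t(w_{n-1}\mid x_n)$.

At these times, $u_n$ receives at most $e^{-A}$ from the source at $u_n$, at most $e^{-A}$ from $x_n'$, and at most $2e^{-3B}$ from all other sources. Hence $g_T(u_n)\ge TA-O(L)$. By (B.2), this potential loses at most $L$ after time $T$. Since $g_t(w_{n-1})\le B_{n-1}+2$, we obtain, for all $t\ge T$,

$$
z_t(x_n)\ge s^2A/20-O(B_{n-1})\ge3B_{n-1}.
$$

Therefore $\pi_t(w_{n-1}\mid x_n)\le e^{-3B_{n-1}}$ at these times too. ∎

### B.4 Conclusion of the Proof

**Part (i).** For $n>n_0$, cell $n$ lies in $[0,7R_n]$. It has mass $O(e^{-L_n})$ under $\mu$ and $\nu$, and also under $\rho^0$ by Lemma B.1(c). On its targets, $|h^0|\le K_n$ by Lemma B.1(a) and the definition of $\nu$. Since $\log L_n/\log K_n\to1$, the series

$$
\sum_ne^{(7R_n)^\kappa-L_n}\qquad\text{and}\qquad\sum_ne^{K_n^\theta-L_n}
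$$

converge for all $\kappa<2$ and $\theta<1$. This property is unaffected by the initial dilation.

**Part (ii).** Let $N>n_0$. For both step-sizes, and for $n_0\le n<N$, the number $s_n$ is a grid time and $\gamma\le s_n/50$.

If $\gamma=s_N$, cell $N$ is early by Lemma B.3(a). Applying Lemmas B.4(a) and B.3(a) alternately shows that $w_{N-1},w_{N-2},\dots,w_{n_0-1}=0$ are all fed. By (B.1),

$$
\rho^{1/\gamma}(0)\ge0.95\,\mu(x_{n_0})\,\nu(0)\ge0.95\cdot0.98\cdot0.99>0.9 .
$$

If $\gamma=2s_N$, the only grid time before $s_N+s_N^2/10$ is $0$. So cell $N$ is late by Lemma B.2(a). Applying Lemmas B.4(b) and B.3(b) alternately shows that the origin is starved. Hence

$$
\rho^{1/\gamma}(0)\le\mu(0)+2e^{-3B_{n_0-1}}<0.1 .
$$

**Part (iii).** The map $(p,\gamma)\mapsto p^+$ is continuous in $\|\cdot\|$ for positive $p\in\mathcal C$ and $\gamma\in(0,1)$. To see this, take a convergent sequence of such pairs. Then $pr^{-\gamma}$ converges in measure. Its integral $\int r^{1-\gamma}d\nu$ converges because $r^{1-\gamma}\le1+r$, so it converges in $L^1$ by Scheffé's lemma. Its first marginal density then converges in $L^1(\mu)$ to a positive limit. Hence $p^+$ converges in measure, and in $L^1$ by Scheffé's lemma again.

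It follows that the mass which the second marginal of the interpolated iterates gives to the origin at time $1$ is continuous in $\gamma$. By (ii), it equals $a$ for some $\gamma\in[s_N,2s_N]$, for every $N>n_0$. Part (i) implies $F(\pi^0)<\infty$. Theorem 3.1, applied to these step-sizes, yields a Sinkhorn flow with $\rho_1(\{0\})=a$. ∎

## C On Schrödinger Bridges

**Proof of Corollary 2.** The measure $\rho^0=\mu*\mathcal N(0,\sigma^2TI)$ is sub-Gaussian and has a bounded Lebesgue density. Hence $r^0(y)\le Ce^{a_2|y|^2}$, and $M_\alpha(\pi^0)<\infty$ for small $\alpha$.

The path measures $\mathsf P[g_{t_k}]$ and $\mathsf P[g^k]$ have the same bridges. The chain rule for relative entropy and Theorem 3.2(ii) give

$$
H\big(\mathsf P[g_{t_k}]\,\|\,\mathsf P[g^k]\big)=H(\pi_{t_k}\,\|\,\pi^k)\le2\Delta_k^2 .
$$

We now use Girsanov's theorem under finite entropy (Léonard, 2012). If $\mathsf Q$ and $\mathsf P$ are laws of diffusions with the same diffusion coefficient $\sigma$ and drifts $b^{\mathsf Q}$ and $b^{\mathsf P}$, and if $H(\mathsf Q\|\mathsf P)<\infty$, then

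$$
\mathbb E_{\mathsf Q}\int_0^T|b^{\mathsf Q}-b^{\mathsf P}|^2\,d\tau\le2\sigma^2H(\mathsf Q\,\|\,\mathsf P).
$$

Taking $\mathsf Q=\mathsf P[g_{t_k}]$ and $\mathsf P=\mathsf P[g^k]$ completes the proof. ∎
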